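# A Square-Root Law for Link-Closing Coalitions in Constrained Rationing Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-sided rationing model of Bochet et al. [1], suppliers and demanders trade a commodity along the links of a bipartite graph, and any agent may close any of her links. Chandramouli and Sethuraman [3] show that the egalitarian mechanism withstands link manipulation by a coalition from one side of the market. They also give an example in which a supplier closes a link and a demander gains. The supplier in that example gains nothing, so he has reason to take part only if he is paid. We ask how much trade a mechanism must give up in order to withstand such side payments.

We assume that peaks are public and may not be exceeded, that links can be closed but not invented, that all agents value a unit of trade equally, and that each agent has at most $\Delta$ links, with $\Delta$ known. Our main result is that the best fraction of the maximum flow that can be guaranteed, if no coalition is to raise its total trade by closing links, is $\Delta^{-1/2+o(1)}$. If the agents who pay for a closure all belong to one side of the market, the best fraction is exactly $2\binom{2\Delta}{\Delta}4^{-\Delta}\sim 2/\sqrt{\pi\Delta}$. If all peaks are 1 and a coalition consists of one supplier and one demander, it is exactly $(\Delta+1)/(2\Delta)$.

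## 1 Introduction

Bochet et al. [1] extend the rationing model of Sprumont [15] to a market with bilateral constraints. Each supplier and each demander has an ideal amount of trade, her *peak*, and a supplier can serve a demander only if the two are linked. A clearinghouse that uses no money collects reports and selects a flow. Their *egalitarian* mechanism selects a maximum flow and spreads the unavoidable rationing as evenly as it can. Chandramouli and Sethuraman [3] prove that it is group strategyproof in peaks, and also in links if the coalition is drawn from one side of the market.

The restriction to one side is needed. In the counterexample of [3], a supplier who is at his peak closes a link and remains at his peak, and the trade that he withdraws from one demander goes to another. The natural reading of this example is that the second demander rewards him. That the clearinghouse uses no money does not prevent the agents from exchanging money or favors among themselves.

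Once they can do so, even the one-sided guarantee fails. Take three suppliers with peak 4. Suppliers 1 and 2 are linked to a demander with peak 2, and suppliers 2 and 3 to a demander with peak 4. The egalitarian allocation to the suppliers is $(2,2,2)$. If supplier 2 closes his second link it becomes $(1,1,4)$, so supplier 3 can compensate him and still gain.

This leads to our question: *what fraction of the maximum flow can a mechanism guarantee if no coalition is to increase its total trade by closing links?* We take peaks to be public, value every unit of trade equally, and suppose that each agent has at most $\Delta$ links. A fraction $1/\Delta$ is easy: send along each link $1/\Delta$ of the smaller of its two peaks, ignoring the rest of the network. We know of no better earlier guarantee.

Our main result is that the answer is $\Delta^{-1/2+o(1)}$. A star shows that no mechanism guarantees more than
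$$\rho_\Delta:=\prod_{k=2}^{\Delta}\Bigl(1-\frac1{2k}\Bigr)=\frac{2}{4^{\Delta}}\binom{2\Delta}{\Delta}\sim\frac{2}{\sqrt{\pi\Delta}}$$
(Theorem 1). For every $\kappa>1/2$ we construct a mechanism that withstands all coalitions and guarantees a constant multiple of $\Delta^{-\kappa}$, on every network and for all peaks (Theorem 3). If the agents who pay for a closure come from a single side, a weighted form of the random greedy algorithm attains $\rho_\Delta$ exactly (Theorem 2). The polynomial loss comes from many agents pooling their payments: with unit peaks and supplier–demander pairs, more than half of the maximum flow can be kept (Theorem 4). Finally, the peaks have to be public: a peak-only mechanism that also elicits them truthfully guarantees nothing (Theorem 5).

We briefly discuss the closest work. Without side payments, group strategyproofness is compatible with efficiency. This is shown for links on one side of the market by Bogomolnaia and Moulin [2] and in [3], and for peaks in [3, 4] and, on general convex sets, by Moulin [13]. Dughmi and Ghosh [5] study approximation when individual agents on one side can hide links, and they use the greedy algorithm for that purpose.

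With side payments, Schummer [14] and Goldberg and Hartline [6] show that only very rigid mechanisms survive on rich domains of valuations. Mihalák et al. [12] obtain positive results on two-valued domains, using payments by the mechanism. Massó and Neme [11] characterize the rules for Sprumont's problem that are immune to bribes for misreporting preferences. None of these papers treats the closing of links. The conflict between efficiency and the incentive to sever links goes back to Jackson and Wolinsky [9]. Our upper bound averages over symmetric instances, as Immorlica et al. [8] do for cross-monotonic sharing schemes. Lemma 1 is a capacitated form of the familiar alternating-path property of greedy matching (see [10]), and the path exchange in Theorem 4 is in the manner of Heilmann and Lieb [7].

## 2 Models and Notation

Let $S$ be the finite set of suppliers, $D$ the finite set of demanders, and $V=S\cup D$. Agent $u\in V$ has a publicly known peak $p_u>0$. A network is a set of links $G\subseteq S\times D$, and we write $e=uv$ for the link joining $u$ and $v$, in either order. For a vector $\varphi$ indexed by links and a set $C\subseteq V$, let
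$$x_u(\varphi)=\sum_{e\ni u}\varphi_e,\qquad x_C(\varphi)=\sum_{u\in C}x_u(\varphi),\qquad |\varphi|=\sum_e\varphi_e .$$
A flow $\varphi\ge0$ is *feasible* if it vanishes outside $G$ and $x_u(\varphi)\le p_u$ for all $u$. The largest value of $|\varphi|$ over feasible flows is $\nu(G)$.

Fix an integer $\Delta\ge1$. A *mechanism* selects a feasible flow $\varphi(G)$ for all $S,D,p$ and every network $G$ in which each agent has at most $\Delta$ links. It may depend on $\Delta$, and it need not be anonymous. A randomized mechanism is identified with its expected flow. We abbreviate $x_C(\varphi(G))$ to $x_C(G)$. The mechanism *guarantees* $\rho$ if $|\varphi(G)|\ge\rho\,\nu(G)$ on every problem. When all peaks are 1, every feasible flow is a lottery over matchings, so our results also apply to the random matching model of [2].

An agent may close links but cannot create them. Her utility is her net transfer plus any side payments she receives. A coalition $C$ therefore profits from a deviation exactly when $x_C$ increases. Links can be closed one at a time, so the basic incentive constraint is
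$$x_C(G)\ \ge\ x_C(G-e)\qquad\text{for } e=uv\in G \text{ and } u\in C. \tag{1}$$
We consider three requirements, in decreasing order of strength.

- A mechanism is **collusion-proof** if (1) always holds. Equivalently, no coalition can raise its total by closing any set of its members' links.
- It is **cartel-proof** if (1) holds whenever $C=\{u\}\cup B$ with $B\subseteq S$ or $B\subseteq D$. Then no cartel on either side can profitably pay an agent to close links. In particular, no coalition confined to one side can raise its total.
- It is **pair-proof** if (1) holds whenever $C$ consists of one supplier and one demander.

## 3 One-sided Cartels

### 3.1 An Upper Bound

**Theorem 1.** *No cartel-proof mechanism, and hence no collusion-proof mechanism, guarantees more than $\rho_\Delta$. This holds even if all peaks are 1.*

**Proof.** Take one supplier $u$ and $\Delta$ demanders, all with peak 1. For $A\subseteq D$, let $T(A)$ be the total flow when $u$ is linked to exactly the demanders in $A$, and let $x_j(A)$ be the share of demander $j$.

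Let $|A|=k\ge2$ and $j\in A$. Apply (1) to the link $uj$ and the coalition $\{u\}\cup(A\setminus\{j\})$. This gives
$$2T(A)-x_j(A)\ \ge\ 2T(A\setminus\{j\}).$$
Sum over $j\in A$ and average over all $A$ of size $k$. If $T_k$ denotes the average of $T$ over sets of size $k$, we obtain $(2k-1)T_k\ge 2k\,T_{k-1}$. Hence $T_1\le\rho_\Delta T_\Delta\le\rho_\Delta$. A network with one link has $\nu=1$, so the guarantee is at most $T_1$. ∎

### 3.2 The Weighted Greedy Mechanism

The *greedy procedure* takes an ordered list of links with capacities $\ell_e\in[0,\infty]$. Each agent $u$ starts with residual $r_u=p_u$. When the link $e=uv$ is reached, it receives $g_e=\min(\ell_e,r_u,r_v)$, and this amount is subtracted from $r_u$ and $r_v$.

Give the links of $G$ infinite capacity and independent arrival times $\tau_e$, uniform on $(0,1)$, and run the procedure in order of arrival. The *weighted greedy mechanism* selects
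$$\varphi_e=\rho_\Delta\,\mathbb E\Bigl[\frac{g_e}{2\sqrt{\tau_e}}\Bigr].$$

This flow is feasible. The amounts on the links of $u$ sum to at most $p_u$, and each has weight at most $1/(2\sqrt\tau)$, where $\tau$ is the first arrival time at $u$. As $u$ has at most $\Delta$ links, the expectation of this weight is at most
$$\frac\Delta2\int_0^1\tau^{-1/2}(1-\tau)^{\Delta-1}\,d\tau=\frac1{\rho_\Delta}.$$

### 3.3 Cartel-proofness

We begin with two facts about the greedy procedure on a fixed list.

**Lemma 1.** *Suppose $p_u$ is lowered by $h\le p_u$. Then:*

*(a) $u$ loses between $0$ and $h$, and every other agent on his side weakly gains;*

*(b) every agent on the opposite side weakly loses, and their losses total at most $h$.*

**Proof.** Let $r$ and $r'$ be the residuals in the old and new runs. Put $\delta_z=r_z-r'_z$ for $z$ on the side of $u$, and $\delta_z=r'_z-r_z$ for $z$ on the opposite side. We claim that $\delta\ge0$ and $\sum_z\delta_z=h$ throughout. This is true initially.

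Suppose a link $zz'$, with $z$ on the side of $u$, receives $g$ in the old run and $g'$ in the new one. Comparing the two minima gives $-\delta_{z'}\le g-g'\le\delta_z$. The step subtracts $g-g'$ from $\delta_z$ and adds it to $\delta_{z'}$, so the claim is preserved.

At the end, $u$ has lost $h-\delta_u$, each other $z$ on his side has gained $\delta_z$, and each $z$ on the opposite side has lost $\delta_z$. ∎

**Lemma 2.** *Let $e=uv$ be a link that is not on the list, and let $C=\{u\}\cup B$ with $B\subseteq S$ or $B\subseteq D$. For $0\le h\le\min(p_u,p_v)$, let $Z(h)$ be the total received by $C$ if $h$ is first sent along $e$ and the list is then processed. Let $R$ be the final value of $\min(r_u,r_v)$ when $h=0$. Then, for $h\le h'$:*

*(a) $Z(h')-Z(h)\ge h'-h$ if $h'\le R$;*

*(b) $Z(h')-Z(h)\ge-(h'-h)$ in all cases.*

**Proof.** Sending at most $R$ along $e$ changes no amount on the list, which proves (a).

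For (b), we may lower $p_u$ and $p_v$ by $h$ and so assume that $h=0$. Sending $h'$ along $e$ credits $h'$ to each of $u$ and $v$, and lowers both of their capacities for the list by $h'$. We lower $p_u$ first and $p_v$ second, and apply Lemma 1 to each step.

If $B$ is on the side of $u$, each step costs $C$ at most $h'$, and $u$ is credited $h'$. So the net loss is at most $h'$.

Now let $B$ be on the side of $v$. There are two cases.

- Suppose $u$ ends the new run with residual zero. Then he is at his peak and has lost nothing. The first step costs $B$ at most $h'$. The second step hurts no member of $B$ except possibly $v$, whose loss is covered by her credit.
- Suppose $u$ ends with positive residual. Then his capacity never binds, so the list receives the same amounts as if only $p_v$ had been lowered. Each of $u$ and $v$ loses at most $h'$ on the list, which the credits cover, and the other members of $B$ weakly gain. ∎

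For link capacities $\ell$ and random arrival times as above, define
$$W_C(\ell)=\mathbb E\sum_{e}|C\cap e|\,\frac{g_e}{2\sqrt{\tau_e}} .$$

**Lemma 3.** *For $e$ and $C$ as in Lemma 2, $W_C$ is nondecreasing in $\ell_e$.*

**Proof.** Let $\mu$ be the measure on $(0,1]$ with density $\lambda^{-3/2}/4$ and an additional atom of mass $1/2$ at $1$. Then $\mu([\tau,1])=1/(2\sqrt\tau)$. So $W_C$ is the expected $\mu$-integral, over $\lambda$, of the total that $C$ has received by time $\lambda$.

Fix the arrival times of all links other than $e$. Let $Z_\lambda$ and $R(\lambda)$ be the quantities of Lemma 2 for the list of those links that arrive by time $\lambda$. The function $R$ is nonincreasing. If $e$ arrives at time $\tau$, it receives $h(\tau)=\min(\ell_e,R(\tau))$. Sending this amount at the start instead changes none of the earlier amounts. Thus the total of $C$ at time $\lambda\ge\tau$ is $Z_\lambda(h(\tau))$, and its total before time $\tau$ does not depend on $\ell_e$.

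Raise $\ell_e$ to $\ell'_e$, so that $h$ becomes $h'$. Let $m(\tau)$ be the length of $[\ell_e,\ell'_e]\cap[0,R(\tau)]$. For $\lambda\ge\tau$, the interval $[h(\tau),h'(\tau)]$ has length $m(\tau)$, and the part of it below $R(\lambda)$ has length $m(\lambda)$. By Lemma 2,
$$Z_\lambda(h'(\tau))-Z_\lambda(h(\tau))\ \ge\ m(\lambda)-\bigl(m(\tau)-m(\lambda)\bigr).$$
Integrating over $\lambda$ and $\tau$, the increase in the weighted total of $C$ is at least
$$\int_0^1\!\!\int_{[\tau,1]}\bigl(2m(\lambda)-m(\tau)\bigr)\,\mu(d\lambda)\,d\tau=\int_{(0,1]}2\lambda\,m(\lambda)\,\mu(d\lambda)-\int_0^1\frac{m(\tau)}{2\sqrt\tau}\,d\tau=m(1)\ge0 .$$
The lemma follows on averaging over the other arrival times. ∎

**Theorem 2.** *For arbitrary peaks, the weighted greedy mechanism is cartel-proof and guarantees $\rho_\Delta$. It is therefore optimal among cartel-proof mechanisms.*

**Proof.** Closing $e$ amounts to lowering $\ell_e$ from $\infty$ to $0$, so Lemma 3 gives (1).

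For the guarantee, take $\ell$ to be a maximum flow of $G$. Then $g_e=\ell_e$ for every order of arrival. Since $\mathbb E[1/(2\sqrt{\tau_e})]=1$, we have $W_S(\ell)=\nu(G)$. Now raise the capacities to infinity one at a time. By Lemma 3 with $C=S$, the value of $W_S$ does not fall. Hence $|\varphi(G)|\ge\rho_\Delta\nu(G)$. ∎

## 4 Arbitrary Coalitions

### 4.1 Model

A new link displaces trade at both of its ends, and a cartel feels essentially one of these two effects. An arbitrary coalition feels both, and we need a different construction. We arrange that each endpoint keeps about half or more of the flow on a new link, while the other agents together lose less than half of it.

It is convenient to open links gradually. In this section every pair $e\in S\times D$ has a *weight* $w_e>0$, and sums over links run over all of $S\times D$. We construct a flow $\psi(w)$ such that $x_C(\psi)$ is nondecreasing in $w_e$ whenever $C$ contains an endpoint of $e$. Networks are recovered at the end by letting the weights of the absent links tend to zero.

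Fix $\beta\in(0,1)$ and an integer $N\ge2/(1-\beta)$, and put
$$\sigma=\frac12-\frac{\beta}{1+\beta}>0 .$$
Since $\beta^2<1$, we can choose $\varepsilon\in(0,1)$ so small that
$$\frac{24(N+1)\,\varepsilon}{1-\beta}\ \le\ \frac{\sigma\,\varepsilon^{\beta^2}}{4}. \tag{2}$$
In particular $(N+1)\varepsilon\le1$. A last constant $a\in(0,1]$ is chosen in Lemma 6. All of these constants depend on $\beta$ alone.

### 4.2 The Layered Mechanism

**The reference flow.** Given positive numbers $(X_u)_{u\in V}$, put $t_u=p_u^{1+\beta}X_u^{-\beta}$. For $e=uv$, let
$$F_e=w_e\,\bigl(t_u^{-a}+t_v^{-a}\bigr)^{-1/a},\qquad \theta_{ue}=\frac{t_u^{-a}}{t_u^{-a}+t_v^{-a}} .$$
Then $\theta_{ue}+\theta_{ve}=1$ and $\partial\log F_e/\partial\log X_u=-\beta\theta_{ue}$. We determine $X$ by the equations
$$X_u=\sum_{e\ni u}F_e\qquad(u\in V). \tag{3}$$
In logarithmic coordinates, the Jacobian of the right-hand side has absolute row sums equal to $\beta$. So (3) has a unique solution by the contraction principle. The solution is continuously differentiable in $w$ by the implicit function theorem.

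The number $\theta_{ue}$ measures how far $u$ is the bottleneck of $e$. Next we split the links into layers, so that links compete with each other only if they have similar values of $\theta$.

**The layers.** Fix continuously differentiable functions $\chi_0,\dots,\chi_N:[0,1]\to[0,1]$ that sum to 1, with $\chi_k$ vanishing outside $[(k-1)/N,(k+1)/N]$. Put $\chi_{ek}=\chi_k(\theta_{ie})$, where $i$ is the supplier on $e$. For any two links $e,e'$ at an agent $u$,
$$\chi_{ek}>0\ \text{ and }\ \chi_{e'k}>0\quad\Longrightarrow\quad|\theta_{ue}-\theta_{ue'}|\le\frac2N\le1-\beta. \tag{4}$$
Given positive numbers $(y_{uk})_{u\in V}$, define, for $e=uv$,
$$f_{ek}=\chi_{ek}F_e\Bigl(\frac{X_u}{y_{uk}}\Bigr)^{\beta\theta_{ue}}\Bigl(\frac{X_v}{y_{vk}}\Bigr)^{\beta\theta_{ve}},\qquad c_{uk}=\frac{(\varepsilon X_u)^{1+\beta}}{y_{uk}^{\beta}} .$$
We determine $y$ by the equations
$$y_{uk}=\sum_{e\ni u}\theta_{ue}f_{ek}+c_{uk}\qquad(u\in V). \tag{5}$$
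For each $k$, the right-hand side is again a contraction with factor $\beta$ in logarithmic coordinates. So the solution is unique and continuously differentiable in $w$.

The term $c_{uk}$ is a small reserve of trade, which keeps a nearly empty layer from inflating its flows. We spread it over the links of $u$ in proportion to $F$. The *layered flow* is
$$\psi_e=\sum_{k=0}^N\Bigl(f_{ek}+\frac{F_e\,c_{uk}}{X_u}+\frac{F_e\,c_{vk}}{X_v}\Bigr)\qquad(e=uv).$$

**Lemma 4.** *For all $u$, $k$ and $e$, we have $\varepsilon\le y_{uk}/X_u\le2\varepsilon^{-\beta}$ and $c_{uk}\le\varepsilon X_u$, and*
$$\tfrac12\,\varepsilon^{\beta^2}F_e\ \le\ \sum_kf_{ek}\ \le\ \psi_e\ \le\ 3\varepsilon^{-\beta}F_e .$$

**Proof.** From $y_{uk}\ge c_{uk}$ we get $y_{uk}\ge\varepsilon X_u$. Hence $c_{uk}\le\varepsilon X_u$ and $f_{ek}\le\varepsilon^{-\beta}\chi_{ek}F_e$. Equations (3) and (5) then give $y_{uk}\le(\varepsilon^{-\beta}+\varepsilon)X_u\le2\varepsilon^{-\beta}X_u$. This in turn gives $f_{ek}\ge(2\varepsilon^{-\beta})^{-\beta}\chi_{ek}F_e$. Now sum over $k$ and use $(N+1)\varepsilon\le1$. ∎

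### 4.3 Collusion-proofness

We first study how a single layer responds to a disturbance. Fix $k$ and drop it from the notation. For $q\in\mathbb R^V$, which will be the rate of change of $\log y$, define
$$(Lq)_u=y_uq_u+\beta\sum_{e=uv}\theta_{ue}f_e\,(\theta_{ue}q_u+\theta_{ve}q_v)+\beta c_uq_u ,$$
$$\gamma_e(q)=-\beta\Bigl[f_e\,(\theta_{ue}q_u+\theta_{ve}q_v)+\frac{F_ec_u}{X_u}\,q_u+\frac{F_ec_v}{X_v}\,q_v\Bigr]\qquad(e=uv).$$
Thus $\gamma(q)$ is the change of flow induced by $q$. Let $\mathbf 1_u$ denote the unit vector at $u$.

**Lemma 5.** *The matrix $L$ is invertible, and the following hold.*

*(a) For every $b\in\mathbb R^V$, $\ \|\gamma(L^{-1}b)\|_1\le\|b\|_1/(1-\beta)$.*

*(b) Let $e_0$ be a link at $u$ with $f_{e_0}>0$, let $\theta=\theta_{ue_0}$, and let $q=L^{-1}(\theta\mathbf 1_u)$. Then for every $C\subseteq V$,*
$$x_C(\gamma(q))\ \ge\ -\frac12\,|C\cap\{u\}|-\frac{\beta\theta}{1+\beta}.$$

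**Proof.** The matrix $L$ is symmetric and nonnegative. By (5), row $u$ sums to $(1+\beta)y_u$, its diagonal entry is at least $y_u$, and its other entries sum to at most $\beta y_u$. So $L$ is strictly diagonally dominant, and hence invertible. Moreover, $Lq=b$ implies
$$(1-\beta)\sum_zy_z|q_z|\le\|b\|_1,\qquad(1+\beta)\sum_zy_zq_z=\sum_zb_z. \tag{6}$$
By (3) and (5) we also have
$$\|\gamma(q)\|_1\le\beta\sum_zy_z|q_z|,\qquad\sum_e\gamma_e(q)=-\beta\sum_zy_zq_z, \tag{7}$$
$$x_z(\gamma(q))=-\beta y_zq_z-\beta\sum_{e=zv}\Bigl(\theta_{ve}f_e+\frac{F_ec_v}{X_v}\Bigr)q_v. \tag{8}$$
Part (a) follows from (6) and (7).

For (b), let $b=\theta\mathbf 1_u$. The off-diagonal entries of $L$ join opposite sides of the market. Changing the signs of the coordinates on one side therefore turns $L$ into a strictly diagonally dominant matrix with positive diagonal and nonpositive entries elsewhere. Such a matrix has a nonnegative inverse. Hence $q\ge0$ on the side of $u$, and $q\le0$ on the opposite side.

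Put $A_z=\sum_{e=zv}\theta_{ve}f_e|q_v|$. Row $z$ of $Lq=b$ gives $L_{zz}|q_z|\le b_z+A_z$. Since $y_z\le L_{zz}$, we obtain
$$y_z|q_z|\ \le\ \frac{y_zb_z}{L_{zz}}+A_z .$$
We now apply (8) to each side.

- For $z$ on the opposite side, $x_z(\gamma(q))\le\beta y_z|q_z|-\beta A_z\le0$. These numbers sum to $\sum_e\gamma_e(q)$, which equals $-\beta\theta/(1+\beta)$ by (6) and (7). So the members of $C$ on that side contribute at least $-\beta\theta/(1+\beta)$.
- For $z$ on the side of $u$, $x_z(\gamma(q))\ge-\beta y_z|q_z|+\beta A_z\ge-\beta y_zb_z/L_{zz}$. The last expression is zero unless $z=u$.

It remains to bound the term for $u$, and this is where the layers are used. By (4), every link $e$ at $u$ with $f_e>0$ has $\theta_{ue}\ge\theta-(1-\beta)$. Hence, by (5),
$$L_{uu}=y_u+\beta\Bigl(\sum_{e\ni u}\theta_{ue}^2f_e+c_u\Bigr)\ \ge\ y_u+\beta\bigl(\theta-(1-\beta)\bigr)y_u\ \ge\ \beta(1+\theta)\,y_u .$$
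Therefore $\beta y_u\theta/L_{uu}\le\theta/(1+\theta)\le1/2$. ∎

**Lemma 6.** *There is a choice of $a$, depending only on $\beta$, such that $x_C(\psi(w))$ is nondecreasing in $w_{e_0}$ whenever $C$ contains an endpoint of $e_0$.*

**Proof.** A dot denotes differentiation with respect to $\log w_{e_0}$. Write $F_0=F_{e_0}$, $Q_u=\dot X_u/X_u$ and $q_{uk}=\dot y_{uk}/y_{uk}$. Let $I_e$ be 1 if $e=e_0$ and 0 otherwise. The symbols $K_1,K_2,\dots$ denote constants determined by $\beta$, $N$, $\varepsilon$ and the functions $\chi_k$. They do not depend on $a$ or on the problem.

*The reference flow.* For $e=uv$ we have $\dot F_e=F_e(I_e-\beta\theta_{ue}Q_u-\beta\theta_{ve}Q_v)$. Differentiating (3) gives
$$\Bigl(X_u+\beta\sum_{e\ni u}\theta_{ue}F_e\Bigr)Q_u=F_0\,|e_0\cap\{u\}|-\beta\sum_{e=uv}\theta_{ve}F_eQ_v .$$
Take absolute values and sum over $u$. The terms containing $\beta$ cancel, which gives the first of the following bounds:
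$$\sum_uX_u|Q_u|\le2F_0,\qquad\sum_e|\dot F_e|\le3F_0,\qquad\sum_eF_e|\dot\theta_e|\le2aF_0. \tag{9}$$
Here $|\dot\theta_e|$ is the common value of $|\dot\theta_{ue}|$ and $|\dot\theta_{ve}|$. The second and third bounds follow from the first, using (3) and $\dot\theta_{ue}=a\beta\,\theta_{ue}\theta_{ve}(Q_u-Q_v)$.

*The layers.* When we differentiate $f_{ek}$, the terms in $Q$ that come from $F_e$ cancel those that come from $X_u$ and $X_v$. So
$$\dot f_{ek}=f_{ek}\,(I_e-\beta\theta_{ue}q_{uk}-\beta\theta_{ve}q_{vk})+\xi_{ek},\qquad \dot c_{uk}=c_{uk}\bigl((1+\beta)Q_u-\beta q_{uk}\bigr),$$
where $\xi_{ek}$ collects the terms from differentiating $\theta$ in $\chi_{ek}$ and in the two exponents. Lemma 4 bounds the ratios $y_{uk}/X_u$ above and below, so $|\xi_{ek}|\le K_1F_e|\dot\theta_e|$.

Let $L_k$ and $\gamma_k$ be the maps of Lemma 5 for layer $k$, and let $q_k=(q_{uk})_{u\in V}$. Differentiating (5) gives
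$$L_kq_k=f_{e_0k}\sum_{u\in e_0}\theta_{ue_0}\mathbf 1_u+b_k,\qquad b_{uk}=\sum_{e\ni u}\bigl(\theta_{ue}\xi_{ek}+\dot\theta_{ue}f_{ek}\bigr)+(1+\beta)c_{uk}Q_u. \tag{10}$$
Differentiating the definition of $\psi$ gives
$$\dot\psi=\sum_k\bigl(f_{e_0k}\,I+\gamma_k(q_k)\bigr)+\zeta,\qquad\zeta_e=\sum_k\Bigl(\xi_{ek}+\sum_{u\in e}\frac{c_{uk}}{X_u}\bigl(\dot F_e+\beta F_eQ_u\bigr)\Bigr). \tag{11}$$
By (9) and Lemma 4, the remainder terms satisfy
$$\sum_k\|b_k\|_1\le\bigl(K_2a+4(N+1)\varepsilon\bigr)F_0,\qquad\|\zeta\|_1\le\bigl(K_3a+8(N+1)\varepsilon\bigr)F_0. \tag{12}$$

*The coalition.* Substitute (10) into (11), and consider first the terms of layer $k$ that are multiples of $f_{e_0k}$. They vanish unless $f_{e_0k}>0$, and in that case Lemma 5(b) applies at both endpoints of $e_0$. The two values of $\theta$ sum to 1, so these terms contribute to $x_C(\dot\psi)$ at least
$$f_{e_0k}\Bigl(|C\cap e_0|-\frac12|C\cap e_0|-\frac\beta{1+\beta}\Bigr)\ \ge\ \sigma f_{e_0k}.$$
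The remaining terms are $\zeta$ and the vectors $\gamma_k(L_k^{-1}b_k)$. Each of them changes $x_C$ by at most twice its $\ell_1$ norm. Lemma 4, Lemma 5(a) and (12) now give
$$x_C(\dot\psi)\ \ge\ \Bigl(\frac{\sigma\varepsilon^{\beta^2}}2-\frac{24(N+1)\varepsilon}{1-\beta}-K_4a\Bigr)F_0 .$$
By (2), this is nonnegative if we choose $a\in(0,1]$ with $K_4a\le\sigma\varepsilon^{\beta^2}/4$. ∎

We can now prove the main result.

**Theorem 3.** *For every $\kappa>1/2$ there is a constant $\alpha(\kappa)>0$ such that, for every $\Delta$, some collusion-proof mechanism guarantees $\alpha(\kappa)\Delta^{-\kappa}$ for arbitrary peaks. Consequently, the best guarantee of a collusion-proof mechanism is $\Delta^{-1/2+o(1)}$ as $\Delta\to\infty$.*

**Proof.** We may assume $\kappa<1$. Choose $\beta$ so that $\kappa=1/(1+\beta)$, and fix $S$, $D$ and $p$. For a network $G$ and $\eta\in(0,1)$, give weight 1 to the links of $G$ and weight $\eta$ to all other pairs.

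For $e\ni u$ we have $F_e\le w_et_u=w_ep_u^{1+\beta}X_u^{-\beta}$. Together with (3) and $F_e\le X_u$, this gives
$$X_u\le p_u\Bigl(\sum_{e\ni u}w_e\Bigr)^{\kappa},\qquad F_e\le p_u\,w_e^{\kappa}. \tag{13}$$
By Lemma 4, the flows $\psi$ stay bounded as $\eta\to0$. There are finitely many networks on $V$, so along some sequence $\eta\to0$ the flows converge for all networks at once. Denote the limits by $\psi(G)$, and define the mechanism by
$$\varphi(G)=\frac{\varepsilon^{\beta}}{3\Delta^{\kappa}}\,\psi(G).$$

By (13) and Lemma 4, $\varphi(G)$ vanishes outside $G$ and satisfies $x_u\le p_u$, so it is feasible. Passing from $G-e$ to $G$ raises $w_e$ from $\eta$ to 1. Lemma 6 therefore gives (1) for each $\eta$, and so also in the limit.

For the guarantee, fix $\eta$ and take any link $e=uv$ of $G$, labeled so that $t_u\le t_v$. Then
$$X_u\ \ge\ F_e\ \ge\ 2^{-1/a}\,p_u^{1+\beta}X_u^{-\beta},$$
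and so $X_u\ge2^{-1/a}p_u$. The agents satisfying this last inequality thus meet every link of $G$, and no feasible flow can exceed the sum of their peaks. Hence
$$\nu(G)\ \le\ 2^{1/a}\sum_uX_u\ =\ 2^{1+1/a}\,|F|\ \le\ 2^{2+1/a}\,\varepsilon^{-\beta^2}\,|\psi| .$$
This inequality also passes to the limit, and gives the guarantee with $\alpha(\kappa)=\varepsilon^{\beta+\beta^2}2^{-1/a}/12$. The final assertion follows by combining this with Theorem 1. ∎

## 5 Supplier–Demander Pairs

We return to the kind of coalition that appears in the example of [3].

**Theorem 4.** *On problems in which all peaks are 1, the best guarantee of a pair-proof mechanism is $(\Delta+1)/(2\Delta)$. It is attained by taking the expected flow of a uniformly random matching of $G$, with matchings of all sizes allowed, and multiplying it by $(\Delta+1)/\Delta$.*

**Proof.** For the upper bound, use the star of Theorem 1 and suppose the guarantee is $\rho$. The supplier and demander $j$ can close every link but their own, so
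$$T(D)+x_j(D)\ \ge\ 2T(\{j\})\ \ge\ 2\rho. \tag{14}$$
Averaging over $j$ and using $T(D)\le1$ gives $1+1/\Delta\ge2\rho$.

Now consider the stated mechanism. Deleting the link at $u$ maps the matchings that cover $u$ to those that do not, and this map is at most $\Delta$-to-one. So $u$ is covered with probability at most $\Delta/(\Delta+1)$, and the flow is feasible.

To prove (1), let $e=uv$, $H=G-e$ and $C=\{u,z\}$, with $z$ on the side of $v$. Conditional on not containing $e$, a uniform matching of $G$ is a uniform matching of $H$. Conditional on containing $e$, the rest of it is a uniform matching of $H-u-v$. It suffices to show that the second case leaves, in expectation, no more members of $C$ uncovered than the first. This is clear if $z=v$. Otherwise, writing $n(\cdot)$ for the number of matchings, we need
$$n(H)\,n(H-u-v-z)\ \le\ \bigl(n(H-z)+n(H-u)\bigr)\,n(H-u-v). \tag{15}$$

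Let $M$ be a matching of $H$ and $M'$ a matching of $H-u-v-z$. The component $P$ of $z$ in their symmetric difference is a path starting at $z$, possibly with no links. It enters the side of $z$ only through links of $M'$, so it avoids $v$. If it contains $u$, it ends there with a link of $M$.

- If $u\notin P$, exchange $M$ and $M'$ along $P$. This gives a matching of $H-z$ and a matching of $H-u-v$.
- If $u\in P$, delete the last link of $P$ from $M$. This gives a matching of $H-u$ and a matching of $H-u-v$.

Each operation can be undone by tracing the path from $z$ again, so each is injective. This proves (15).

Finally, the endpoints of any link $uv$ can close all their other links, after which $uv$ is used with probability $1/2$. Pair-proofness therefore gives $x_u(G)+x_v(G)\ge(\Delta+1)/\Delta$. Summing over a maximum matching gives $2|\varphi(G)|\ge\nu(G)(\Delta+1)/\Delta$. ∎

Our last result explains why we have taken the peaks to be public. Recall that a mechanism depending only on reported peaks and links is *peak strategyproof* if no agent, whatever her single-peaked preferences, gains by misreporting her peak.

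**Theorem 5.** *If $\Delta\ge2$, no such mechanism with a positive guarantee is both peak strategyproof and pair-proof.*

**Proof.** Take one supplier and two demanders, with only one link open. Let $T(s,d)$ be the flow on that link when its endpoints report peaks $s$ and $d$. Suppose $T(s,d)<\min(s,d)$, and let $s'>s$.

If $T(s',d)<T(s,d)$, a supplier with peak $s'$ gains by reporting $s$. If $T(s',d)>T(s,d)$, a supplier with peak $s$ and suitable single-peaked preferences gains by reporting $s'$. So $T(s',d)=T(s,d)$. The same argument for the demander gives $T(s',d')=T(s,d)$ for all $d'>d$. For large $s'$ and $d'$ this contradicts the positive guarantee.

Hence $T(s,d)=\min(s,d)$. With unit peaks and both links open, the first inequality of (14) now reads $T(D)+x_j(D)\ge2$ for each demander $j$. Adding the two inequalities gives $3T(D)\ge4$, which is infeasible. ∎

## 6 Conclusions

With public peaks and equal unit values, immunity to link-closing coalitions that make side payments reduces the guaranteed fraction of the maximum flow to $\Delta^{-1/2+o(1)}$. For one-sided cartels the exact fraction is $\rho_\Delta$. Several questions remain.

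First, Theorem 3 determines the exponent but not the order of magnitude. Our constant $\alpha(\kappa)$ is very small and tends to zero as $\kappa\to1/2$. We do not know whether a collusion-proof mechanism can guarantee a constant multiple of $\Delta^{-1/2}$, or even $\rho_\Delta$ itself. Second, Theorem 4 assumes unit peaks, and it would be interesting to know whether supplier–demander pairs cost only a constant factor for arbitrary peaks. Finally, our agents can only close links. What can be guaranteed if a coalition may also report links that it cannot use?
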